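\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{enumerate,amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\hc}{\mathcal{H}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\tr}{tr}

\title{Strong optimality of singular extremals with bounded controls and the regularity of super-Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study strong local optimality of a singular extremal of a control-affine problem with $m$ inputs in a compact convex set. The reference control is continuous and interior, and the controlled fields are independent along the trajectory but need not commute. We introduce a second variation in which their Lie brackets act as additional controls. It depends on the control set and in general it is not quadratic. Its positivity, together with the Goh condition and a Legendre condition due to Dmitruk, is equivalent to the existence of a strict super-Hamiltonian with Lipschitz flow. These conditions are sufficient for strong optimality with quadratic growth, and they are necessary when the linearised problem is controllable.

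We also measure what is lost by asking for more regularity. For any normal extremal of a smooth problem with compact control set, a smooth strict super-Hamiltonian exists if and only if a linear matrix inequality of Riccati type is solvable. In the singular case above, if the control set is an ellipsoid centred at a constant reference control, the Lipschitz flow can be replaced by a smooth one after shrinking the ellipsoid by the factor $8\sqrt m$. The order $\sqrt m$ is optimal, even for flows that are only required to be differentiable along the extremal.
\end{abstract}

\noindent\textbf{\textit{MSC Classification.}} 49K15, 49L99, 93C15

\section{Introduction}

Stefani and Zezza \cite{SZ} prove the strong local optimality of a trajectory by means of a \emph{super-Hamiltonian}. This is a Hamiltonian whose flow $\hc_t$ carries a Lagrangian graph to Lagrangian graphs, and which dominates the maximised Hamiltonian on them. They only require the flow to be Lipschitz. They also outline a project: the hypotheses should follow from the coercivity of a linear-quadratic (LQ) second variation, whose Hamiltonian flow is the linearisation $\hc_{t*}$.

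Super-Hamiltonians were introduced to deal with singular arcs. Smooth ones have been built for one input \cite{S} and for involutive controlled fields \cite{CS1}. The non-involutive case is treated in \cite{CS2} under high order Goh conditions, with a second variation extended to the Lie algebra of the controlled fields. None of these conditions takes the size of the control set into account. This leaves two questions. Which second variation decides strong optimality when the inputs are bounded and the fields do not commute? Is the low regularity allowed in \cite{SZ} ever needed on a singular arc?

We answer both for control-affine problems with a compact convex control set, a continuous interior reference control and independent controlled fields (Assumption \ref{sing}). The results are the following.

\begin{itemize}
\item Small loops, travelled at a speed of order one, are admissible variations in the strong topology. They move the state along the brackets $[f_i,f_j]$ at a second order cost. Averaging them gives the \emph{strong second variation} \eqref{J2}, which is homogeneous of degree two but in general not quadratic.

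\item Its positivity and two pointwise conditions are together equivalent to the existence of a strict super-Hamiltonian with Lipschitz flow. They imply strong optimality with quadratic growth, and the converse holds if the linearised problem is controllable (Theorem \ref{main}). Strong optimality can be lost at a time that depends on the control bound, while the classical second variation stays coercive (Example \ref{heis}).

\item A smooth strict super-Hamiltonian exists exactly when a matrix inequality of Riccati type, with a cubic correction, is solvable (Theorem \ref{riccati}). This result does not use Assumption \ref{sing}. It holds for every normal extremal of a smooth problem with compact control set.

\item Let the control set be an ellipsoid centred at a constant reference control. Quadratic growth proved by a Lipschitz flow can be proved by a smooth one once the ellipsoid is shrunk by the factor $8\sqrt m$ (Theorem \ref{upper}). Up to an absolute constant this factor is necessary, even if one only wants $\hc_{t*}$ to exist (Theorem \ref{lower}). Already with four inputs there are minimisers with quadratic growth that no linearisable flow can certify.
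\end{itemize}

The closest earlier work is that of Dmitruk \cite{D1,D2}. He gave necessary and sufficient conditions of quadratic order for a \emph{Pontryagin} minimum, where the competing controls are close to the reference one in $L^1$. He discovered a Legendre condition that involves third order terms and closed curves with velocity in the control set. Our condition (L) is his, written with Poisson brackets. In his topology loops of speed of order one can only last a short time, and the second variation is the classical one. In the strong topology they can fill the whole interval and interact with the slow variables. We know of no earlier necessary and sufficient condition in this case. The recent theory of \cite{AM} concerns piecewise regular extremals, and the Jacobi curves of \cite{AB} describe the Hessian of the end-point map, which does not see these loops.

Several tools are borrowed. Fast oscillations generate brackets as in \cite{KJ,L}. Our averaging follows the pattern of singularly perturbed control \cite{AG}, with a corrector used as in \cite{E}. The normal form is a nonlinear version of Goh's transformation \cite{G}, and the end-point constraints are removed by the penalty of Hestenes \cite{H}. Quadratic verification functions and Riccati inequalities are classical sufficient conditions \cite{Ja,K,Z}. Theorem \ref{upper} has an analogue for quadratic Lyapunov functions of sets of matrices \cite{AS}.

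\subsection{The problem}

Let $T>0$ be fixed. We minimise
\begin{equation}\label{obj}
J(\xi,\upsilon)=c_0(\xi(0))+c_f(\xi(T))+\int_0^T f^0(\xi(t),\upsilon(t))\,dt
\end{equation}
over the \emph{admissible} pairs, those with $\upsilon$ measurable and
\begin{equation}\label{sys}
\dot\xi=f(\xi,\upsilon),\qquad \upsilon(t)\in U,\qquad \xi(0)\in N_0,\quad \xi(T)\in N_f .
\end{equation}
The state space is an $n$-dimensional manifold $M$, the sets $N_0,N_f$ are embedded submanifolds, $U\subset\R^m$ is compact and all the data are $C^\infty$. We fix an admissible pair $(\wh\xi,\wh\upsilon)$ with end points $\wh x_0,\wh x_f$. We also fix a Riemannian metric and write $d_t(x)$ for the distance from $x$ to $\wh\xi(t)$.

\begin{definition}
The trajectory $\wh\xi$ is a strong local minimiser if, for some $\eps\ge0$,
\begin{equation}\label{growth}
J(\xi,\upsilon)-J(\wh\xi,\wh\upsilon)\ \ge\ \eps\Bigl(d_0(\xi(0))^2+d_T(\xi(T))^2+\int_0^T d_t(\xi(t))^2\,dt\Bigr)
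\end{equation}
for every admissible pair with $\xi$ uniformly close to $\wh\xi$. It has quadratic growth if one can take $\eps>0$.
\end{definition}

\section{Notations and preliminary results}

The letters $c,C$ denote positive constants that may change from line to line. Homogeneous always means positively homogeneous. For a bilinear form we write $Q[x]^2=Q(x,x)$.

\subsection{Hamiltonians and the maximum principle}

On the cotangent bundle $\pi:T^*M\to M$ we set
\[
F(\ell,u)=\langle\ell,f(\pi\ell,u)\rangle-f^0(\pi\ell,u),\qquad
\wh F_t=F(\cdot,\wh\upsilon(t)),\qquad F_{\max}=\max_{u\in U}F(\cdot,u).
\]
The sign of the Poisson bracket is fixed by $\{\langle\cdot,X\rangle,\langle\cdot,Y\rangle\}=\langle\cdot,[X,Y]\rangle$.

Throughout the paper $\wh\xi$ is the projection of a given normal Pontryagin extremal $\wh\lambda$. This means that $\wh\lambda$ solves the Hamiltonian system of $\wh F_t$, that $\wh F_t(\wh\lambda(t))=F_{\max}(\wh\lambda(t))$ a.e., and that there are smooth functions $\alpha,\beta$ with
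\[
\alpha=c_0\ \text{on }N_0,\qquad \beta=c_f\ \text{on }N_f,\qquad
d\alpha(\wh x_0)=\wh\lambda(0),\qquad d\beta(\wh x_f)=-\wh\lambda(T).
\]
We describe $N_0$ and $N_f$ locally as the zero sets of submersions $\psi_0$ and $\psi_f$. We may add $K|\psi_0|^2$ to $\alpha$ and $K|\psi_f|^2$ to $\beta$ for any $K>0$, and we call this \emph{penalising}.

A \emph{moving chart} is a family of smooth charts $x$ centred at $\wh\xi(t)$ which, with all its space derivatives, is Lipschitz in $t$. In a moving chart the system becomes time dependent, and all the Hamiltonians change by the same term, linear on the fibres.

\subsection{Super-Hamiltonians and calibrations}

We describe a super-Hamiltonian by the function that generates its Lagrangian graphs.

\begin{definition}\label{cal}
A calibration is a function $S(t,x)=S_t(x)$, defined near the graph of $\wh\xi$, with $S$ and $dS_t$ Lipschitz in $(t,x)$, such that for some $\eps\ge0$:
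\begin{enumerate}[(a)]
\item $dS_t(\wh\xi(t))=\wh\lambda(t)$ and $\frac{d}{dt}S(t,\wh\xi(t))=f^0(\wh\xi(t),\wh\upsilon(t))$;
\item $\partial_tS+F_{\max}(dS_t)\le-\eps d_t^2$ almost everywhere;
\item $\alpha-S_0-\eps d_0^2$ has a local minimum on $N_0$ at $\wh x_0$, and $\beta+S_T-\eps d_T^2$ has a local minimum on $N_f$ at $\wh x_f$.
\end{enumerate}
It is strict if $\eps>0$. It is of class $C^{k,1}$ if its space derivatives up to order $k$ are Lipschitz in $(t,x)$, and smooth if this holds for all $k$. It is linearisable if $S_t$ is twice differentiable at $\wh\xi(t)$ for almost every $t$.
\end{definition}

\begin{lemma}\label{dict}
\begin{enumerate}[(i)]
\item A calibration with constant $\eps$ implies \eqref{growth}.
\item A super-Hamiltonian satisfying the hypotheses of \cite[Theorem 3.10]{SZ} gives a calibration. It is linearisable if $\hc_t$ is differentiable at $\wh\lambda(0)$ for almost every $t$. It is of class $C^{k+1,1}$ if the derivatives of $\hc_t$ up to order $k$ are Lipschitz in $(t,\ell)$.
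\item Let $S$ be a calibration such that, in a moving chart, $\partial_tS$ is $C^{1,1}$ in $x$ uniformly in $t$. Then $H_t(x,p)=-\partial_tS(t,x)$ has a Lipschitz flow, which carries the graph of $dS_0$ to the graph of $dS_t$ and projects to the identity of the chart. On these graphs $H_t\ge F_{\max}+\eps d_t^2$, with equality along the trajectory $\wh\lambda$ of $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The terms of (b) other than $\partial_tS$ are continuous, so (b) holds in integrated form at every $x$. Since $dS_t$ is continuous, every trajectory close to $\wh\xi$ satisfies
\begin{equation}\label{along}
\frac{d}{dt}S(t,\xi(t))\le f^0(\xi(t),\upsilon(t))-\eps d_t(\xi(t))^2\qquad\text{a.e.}
\end{equation}
Integrate and use (a) and (c).

(ii) Lemmas 3.4 and 3.13 of \cite{SZ} give functions $\alpha_t$ with $\alpha_0=\alpha$, $d\alpha_t=\hc_t\circ(\pi\hc_t)^{-1}$ and $\partial_t\alpha_t=-H_t(d\alpha_t)$. Take $S_t=\alpha_t$. Its regularity follows from the second formula, because $\pi\hc_t$ is bi-Lipschitz.

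(iii) The flow is $(x,p)\mapsto(x,\,p+dS_t(x)-dS_0(x))$, and the rest is (a) and (b).
\end{proof}

A super-Hamiltonian will be called strict or smooth when its calibration is. Our definition is slightly wider than that of \cite{SZ} at the initial time: $S_0$ may lie below $c_0$ on $N_0$, and it is only as regular as the other $S_t$.

\subsection{Smoothing of homogeneous functions}

Fix a smooth $\chi\ge0$, supported in $(1,2)$, with $\int\chi(s)\,ds/s=1$. Given a degree $d$ and a smooth function $\phi$ on $\R^k$, put
\[
\phi^\sharp(x)=\int_0^\infty\chi(s|x|)\,s^{-d}\phi(sx)\,\frac{ds}{s}.
\]
This function is homogeneous of degree $d$ and smooth away from the origin.

\begin{lemma}\label{sharp}
Let the smooth functions $\phi_j$ converge locally uniformly to a function $\phi$ which is homogeneous of degree $d$. Then, uniformly on the unit sphere,
\[
\phi_j^\sharp\to\phi,\qquad \nabla\phi_j^\sharp(x)-\int\chi(s)\,s^{1-d}\,\nabla\phi_j(sx)\,\frac{ds}{s}\to0 .
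\]
The same holds uniformly with respect to a parameter.
\end{lemma}

\begin{proof}
The first limit is clear. The second expression equals $\int\nabla_x[\chi(s|x|)]\,s^{-d}\phi_j(sx)\,ds/s$. It tends to $\phi(x)\,\nabla_x\!\int\chi(s|x|)\,ds/s=0$.
\end{proof}

\section{Smooth super-Hamiltonians}

In this section nothing is assumed on the structure of the extremal. Fix a moving chart, for instance one transported by the flow of the reference control. Write the system in it as $\dot x=g(t,x,u)$, its Hamiltonian as $F(t,x,p,u)$, and $\wh\lambda(t)=(0,\wh p(t))$.

Let $P(t)$ be a symmetric matrix and $\Gamma(t)$ a symmetric trilinear form, both Lipschitz in $t$. Evaluating everything at $(t,0,\wh p(t))$, we define
\begin{align*}
\Delta(t,u)&=F(\wh\upsilon(t))-F(u)\ \ge0,\\
b(t,u)&=F_x(u)-F_x(\wh\upsilon(t))+Pg(u),\\
Q(t,u)&=\dot P+F_{xx}(u)+Pg_x(u)+g_x(u)^{\top}P+\Gamma(g(u),\cdot,\cdot).
\end{align*}

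\begin{theorem}\label{riccati}
The following are equivalent.
\begin{enumerate}[(i)]
\item There is a smooth strict calibration.
\item There is a strict calibration of class $C^{3,1}$.
\item There are Lipschitz $P,\Gamma$ and constants $K,\eps>0$ such that
\begin{equation}\label{LMI}
\begin{pmatrix}2\Delta& b^{\top}\\ b&(K\Delta-\eps)I-Q\end{pmatrix}\ge0
\qquad\text{for a.e. $t$ and all $u\in U$},
\end{equation}
with $D^2\alpha-P(0)$ positive definite on $T_{\wh x_0}N_0$ and $D^2\beta+P(T)$ positive definite on $T_{\wh x_f}N_f$.
\end{enumerate}
In this case the calibration can be chosen as a polynomial of degree three in $x$.
\end{theorem}

\begin{proof}
Given $P$ and $\Gamma$, put
\[
\widetilde S=\int_0^tf^0(\wh\xi,\wh\upsilon)\,ds+\wh p(t)\cdot x+\tfrac12P(t)[x]^2+\tfrac16\Gamma(t)(x,x,x).
\]
The adjoint equation and Taylor's formula give, uniformly in $(t,u)$,
\begin{equation}\label{taylor}
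\partial_t\widetilde S+F(t,x,\nabla\widetilde S,u)=-\Delta+b\cdot x+\tfrac12Q[x]^2+O(|x|^3).
\end{equation}
Condition \eqref{LMI} says that
\begin{equation}\label{LMI2}
-\Delta+b\cdot x+\tfrac12(Q+\eps I)[x]^2\le\tfrac12K\Delta|x|^2\qquad\text{for all }x\in\R^n .
\end{equation}
The two boundary conditions in (iii) are equivalent to Definition \ref{cal}(c) for $\widetilde S$ with some positive constant.

Assume (iii). For small $x$ let $s=(1-K|x|^2/2)^{1/2}$. Apply \eqref{LMI2} at $x/s$ and multiply by $s^2$. This gives $-\Delta+s\,b\cdot x+\frac12(Q+\eps I)[x]^2\le0$. Since $(1-s)\,b\cdot x=O(|x|^3)$, formula \eqref{taylor} shows that $\widetilde S$ is a strict calibration. So (iii) implies (i), which implies (ii).

Assume (ii), and take for $P$ and $\Gamma$ the second and third derivatives of $S_t$ at $0$. The remainder $S-\widetilde S$ has gradient $O(|x|^3)$ and Lipschitz constant $O(|x|^3)$ in $t$. By \eqref{taylor} there are $r,\eps>0$ such that the left side of \eqref{LMI2} is nonpositive for a.e. $t$, all $u$ and $|x|\le r$. For $|x'|=r$ we use this at $\pm x'$ and get
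\[
\tfrac12(Q+\eps I)[x']^2\le\Delta-|b\cdot x'| .
\]
At $x=sx'$ with $s\ge1$ the left side of \eqref{LMI2} is therefore at most $s^2\Delta$. Hence \eqref{LMI2} holds with $K=2/r^2$.
\end{proof}

\begin{remark}
Where $\Delta>0$, condition \eqref{LMI} is the Riccati inequality $Q+bb^\top/(2\Delta)\le(K\Delta-\eps)I$. Where $\Delta=0$ it reads $b=0$ and $Q\le-\eps I$. It is affine in the unknowns $P,\Gamma,K,\eps$.
\end{remark}

\section{Strong optimality of singular extremals}

From now on we work under the following hypothesis.

\begin{assumption}\label{sing}
The data are affine in the control,
\[
f=f_0+\sum_{i=1}^mu_if_i,\qquad f^0=f^0_0+\sum_{i=1}^mu_if^0_i,
\]
and $U$ is compact and convex. The control $\wh\upsilon$ is continuous with values in the interior of $U$. The fields $f_1,\dots,f_m$ are linearly independent at every point of $\wh\xi$.
\end{assumption}

For $v\in\R^m$ we write $f_v=\sum v_if_i$, $f_v^0=\sum v_if^0_i$ and $F_v=\langle\cdot,f_v\rangle-f_v^0$. By the maximum condition $F_v(\wh\lambda(t))=0$, so the extremal is totally singular. We put $V_t=U-\wh\upsilon(t)$ and, evaluating at $\wh\lambda(t)$,
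\[
g_t(u,v)=\{F_u,F_v\},\qquad R_t(u,v)=-\{F_u,\{F_v,\wh F_t\}\},\qquad \Omega_t(w,u,v)=\{F_w,\{F_u,F_v\}\}.
\]
Let $\omega_t$ be the $1$-form on $\R^m$ given by $\omega_t(y)v=\frac13\Omega_t(y,y,v)$. We identify skew forms on $\R^m$ with linear forms on $\Lambda^2\R^m$. The Goh condition is
\begin{equation}\tag{G}
g_t=0\qquad\text{for all }t\in[0,T].
\end{equation}

\subsection{A normal form}

\begin{lemma}\label{normal}
There are a moving chart $x=(y,z)\in\R^m\times\R^{n-m}$ and a function $S^0$ satisfying Definition \ref{cal}(a), both smooth in space with all space derivatives $C^1$ in $t$, with the following properties. Writing $v=u-\wh\upsilon(t)$, the system is
\begin{equation}\label{nf1}
\dot y=v+O(|x|),\qquad \dot z=A_tz+B_ty+\tfrac12E_t(y\wedge v)+O(|x|^2).
\end{equation}
Along its solutions $\frac{d}{dt}S^0-f^0=\frac12g_t(y,v)+O(|x|^2)$. If (G) holds, then
\begin{equation}\label{nf2}
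\frac{d}{dt}S^0-f^0=\tfrac12G_t[z]^2+L_tz\cdot y+\tfrac12(W_tz)(y,v)+\omega_t(y)v-\tfrac12R_t[y]^2+O(|x|^3),
\end{equation}
and $d\omega_t(y)=\Omega_t(y,\cdot,\cdot)$. Here $A,B,E,G,L,W$ are linear maps, continuous in $t$, and $W_tz$ is a skew form.
\end{lemma}

\begin{proof}
Choose local embeddings $\iota_t:\R^{n-m}\to M$, of class $C^1$ in $t$, with $\iota_t(0)=\wh\xi(t)$ and transversal to the span of $f_1,\dots,f_m$. Define the chart by $\Xi_t(y,z)=\exp(f_y)(\iota_t(z))$, and put
\[
S^0(t,y,z)=\int_0^tf^0(\wh\xi,\wh\upsilon)\,ds+\langle\wh\lambda(t),d\iota_t(0)z\rangle+\int_0^1f_y^0(\Xi_t(sy,z))\,ds .
\]
Since $F_v(\wh\lambda)=0$, Definition \ref{cal}(a) holds. Let $\wh X=\partial_t+f(\cdot,\wh\upsilon(t))$. Then $\frac d{dt}S^0-f^0=\wh s+s_v$, where
\[
\wh s=\wh XS^0-f^0(\cdot,\wh\upsilon(t)),\qquad s_v=F_v(dS^0_t).
\]
The function $\wh s$ vanishes at $x=0$, and so does its differential, by the adjoint equation.

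By construction $f_v=(v,0)$ and $s_v=0$ at all points $(sv,z)$. In particular this holds at $y=0$, so every further Taylor term of $f_v$ and $s_v$ contains a factor $y$. These terms also vanish for $v=y$. This proves \eqref{nf1}, and it gives
\[
s_v=\tfrac12g'(y,v)+\tfrac12(W_tz)(y,v)+\omega'(y)v+O(|x|^3),
\]
with $g'$ and $W_tz$ skew, $\omega'$ quadratic in $y$ and $\omega'(y)y=0$.

To identify the coefficients, take two Hamiltonians $F',F''$ that are affine on the fibres, with vector fields $X',X''$ on $M$. They satisfy
\begin{equation}\label{br}
X'\bigl(F''(dS_t^0)\bigr)-X''\bigl(F'(dS_t^0)\bigr)=\{F',F''\}(dS_t^0).
\end{equation}
This identity and its time dependent version give
\begin{equation}\label{br2}
f_us_v-f_vs_u=\{F_u,F_v\}(dS^0_t),\qquad f_v\wh s-\wh Xs_v=\{F_v,\wh F_t\}(dS^0_t).
\end{equation}
The first one, at $x=0$, shows that $g'=g_t$.

Under (G) we have $ds_v=0$ along $\wh\xi$. Two facts follow along $\wh\xi$. By \eqref{br}, $f_w(F''(dS^0_t))=\{F_w,F''\}(\wh\lambda)$. Moreover $f_w\wh Xs_v=\wh Xf_ws_v+[f_w,\wh X]s_v=0$. We now apply $f_w$ to \eqref{br2}. We find that $d\omega'(w)=\Omega_t(w,\cdot,\cdot)$ and that the Hessian of $\wh s$ in $y$ is $-R_t$. Finally, as $\omega'(y)y=0$, Cartan's formula for the radial field gives $3\omega'(y)v=\Omega_t(y,y,v)$.
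\end{proof}

The vectors $B_tw$ and $E_t(u\wedge v)$ are the $z$-components of $[f_w,f(\cdot,\wh\upsilon(t))]$ and $[f_u,f_v]$ at $\wh\xi(t)$. The functions $\alpha-S^0_0$ and $\beta+S^0_T$ are critical at the origin, and we denote their quadratic Taylor terms by $q_0$ and $q_f$. For an admissible pair,
\begin{equation}\label{cost}
J-J(\wh\xi,\wh\upsilon)=q_0(x(0))+q_f(x(T))-\int_0^T\Bigl(\frac d{dt}S^0-f^0\Bigr)dt+O\bigl(|x(0)|^3+|x(T)|^3\bigr).
\end{equation}

\subsection{The strong second variation}

At distance $r$ from $\wh\xi$ the variable $y$ can run round a loop in a time of order $r$, during which $z$ hardly moves. We therefore treat the loop itself as a control.

A \emph{cycle} in $V$ is a periodic Lipschitz curve $\gamma:\R\to\R^m$ with $\dot\gamma\in V$ a.e. Constant curves are allowed. Writing $\av$ for the mean over a period, we set
\[
w(\gamma)=\av\gamma,\qquad \nu(\gamma)=\tfrac12\av(\gamma\wedge\dot\gamma),\qquad
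e_t(\gamma)=\av\bigl(\tfrac12R_t[\gamma]^2-\omega_t(\gamma)\dot\gamma\bigr).
\]
Cycles in $V_t$ satisfy $|w(\gamma)|^2+|\nu(\gamma)|^2\le C\av|\gamma|^2$. Dmitruk's strengthened Legendre condition asks for a constant $c>0$ such that
\begin{equation}\tag{L}
e_t(\gamma)\ge c\,\av|\gamma|^2\qquad\text{for all $t$ and all cycles $\gamma$ in $V_t$.}
\end{equation}
For $a\in\R^m$ and a skew form $\Theta$ we define
\begin{equation}\label{Phi}
\Phi_t(a,\Theta)=\sup\bigl\{a\cdot w(\gamma)+\Theta(\nu(\gamma))-e_t(\gamma):\ \gamma\text{ a cycle in }V_t\bigr\}.
\end{equation}
Let $\Phi_t^*(w,\nu)$ be its convex conjugate.

\begin{lemma}\label{propPhi}
Under (G) and (L), the functions $\Phi_t$ and $\Phi_t^*$ are convex, homogeneous of degree two and positive away from the origin. They are finite and continuous in all the variables, including $t$.
\end{lemma}

\begin{proof}
Convexity is clear. Homogeneity follows on replacing $\gamma$ by $s\gamma(\cdot/s)$. By (L) the supremum can be restricted to cycles with $\av|\gamma|^2\le C(|a|+|\Theta|)^2$, so it is finite. Constant cycles give $\Phi_t\ge c|a|^2$. Circles centred at the origin, run at a small fixed speed, give $\Phi_t\ge c|\Theta|^2$.

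If $t'$ is close to $t$, then $\theta V_t\subset V_{t'}$ for some $\theta<1$ close to $1$. Replace $t$ by $t'$ and $\gamma$ by $\gamma(\theta\,\cdot)$. On the restricted set of cycles, the expression in \eqref{Phi} changes by $o(1)(|a|+|\Theta|)^2$. Hence $\Phi$ is continuous. These properties pass to the conjugate.
\end{proof}

A \emph{variation} is an element
\[
\delta=(x_0,y_T,w,\nu)\in\R^n\times\R^m\times L^2([0,T],\R^m\times\Lambda^2\R^m),
\]
with its Hilbert norm $\|\delta\|$. Writing $x_0=(y_0,z_0)$, we associate with it the solution of
\begin{equation}\label{lin}
\dot z=A_tz+B_tw+E_t\nu,\qquad z(0)=z_0,
\end{equation}
and the vector $x_T=(y_T,z(T))$. The variation is \emph{admissible} if $x_0\in T_{\wh x_0}N_0$ and $x_T\in T_{\wh x_f}N_f$.

\begin{definition}
Under (G) and (L), the strong second variation is
\begin{equation}\label{J2}
J''[\delta]=q_0(x_0)+q_f(x_T)+\int_0^T\Bigl(\Phi_t^*(w,\nu)-L_tz\cdot w-(W_tz)(\nu)-\tfrac12G_t[z]^2\Bigr)dt .
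\end{equation}
It is positive if $J''[\delta]>0$ for every nonzero admissible variation.
\end{definition}

If only constant cycles were allowed, we would have $\nu=0$ and the Legendre term $\frac12R_t[w]^2$. This is the classical second variation after Goh's transformation.

The maximised Hamiltonian of \eqref{lin}--\eqref{J2} is
\begin{equation}\label{h}
h_t(z,p)=p\cdot A_tz+\tfrac12G_t[z]^2+\Phi_t\bigl(L_tz+B_t^\top p,\ W_tz+E_t^\top p\bigr).
\end{equation}

\subsection{Necessary conditions}

We call the problem \emph{controllable} if the end values $(\delta x(0),\delta x(T))$ of the solutions of the linearised system, together with $T_{\wh x_0}N_0\times T_{\wh x_f}N_f$, span $T_{\wh x_0}M\times T_{\wh x_f}M$. The initial vector and the bounded control of the linearised system are arbitrary. The condition always holds when one end point is free.

\begin{lemma}\label{nec}
Let the problem be controllable and let \eqref{growth} hold with $\eps\ge0$. Then (G) holds, and $e_t(\gamma)\ge c\eps\av|\gamma|^2$ for all $t$ and all cycles in $V_t$. If (L) holds, then $J''[\delta]\ge c\eps\|\delta\|^2$ for every admissible variation.
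\end{lemma}

\begin{proof}
\emph{Step 1. Programmes.} A programme consists of vectors $x_0,y_T$, a Lipschitz curve $\eta:[0,T]\to\R^m$, a finite partition of $[0,T]$ into intervals $I_j$, and cycles $\gamma_j$. We require the velocity of $\gamma_j$ to stay in a compact set that lies in the interior of $V_t$ for all $t\in\overline{I_j}$.

Put $\gamma_t=\gamma_j+\eta(t)$ for $t\in I_j$. The programme defines a variation, with controls $w(\gamma_t)$ and $\nu(\gamma_t)=\nu(\gamma_j)$. Its \emph{defect} is $(d\psi_0\,x_0,\,d\psi_f\,x_T)$. Under (G), its \emph{cost} $\mathcal I$ is the expression \eqref{J2} with $e_t(\gamma_t)$ in place of $\Phi_t^*$.

By \eqref{nf1}, the solutions of the linearised system are the pairs $(\eta',z')$ with $\eta'$ Lipschitz and $\dot z'=A_tz'+B_t\eta'$. Such a pair can be added to a programme, by adding $\eta'$ to $\eta$ and its end values to $x_0$ and $y_T$. By controllability we can choose pairs that depend linearly on a vector $\theta$ and have defect $\theta$. So every programme can be given zero defect by a correction of the order of its defect.

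\emph{Step 2. Realisation.} Take a programme with zero defect and add the pair with parameter $\theta$, $|\theta|\le1$. For small $r>0$ put
\[
y^r(t)=r\gamma_j(t/r)+r\eta(t),\qquad t\in I_j .
\]
At the points of the partition, including $0$ and $T$, interpolate affinely on intervals of length $Kr$, so that $y^r$ is continuous, $y^r(0)=ry_0$ and $y^r(T)=ry_T$. For a large fixed $K$ the slopes of these pieces lie in a small ball interior to every $V_t$.

Solve the first equation of \eqref{nf1} for the control, which gives $v=\dot y^r+O(|x|)$. Insert this in the second equation, with $z^r(0)=rz_0$. Gronwall's lemma gives $z^r=O(r)$. Hence $v(t)\in V_t$ for small $r$, and we have a trajectory that depends continuously on $\theta$.

As $r\to0$, periodic functions of $t/r$ converge weakly to their means. So $z^r/r$ converges uniformly to the solution of \eqref{lin}, and $r^{-1}(\psi_0,\psi_f)$ at the end points converges to $\theta$. These limits are uniform in $\theta$. By Brouwer's theorem there are $\theta_r\to0$ for which the trajectory is admissible.

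\emph{Step 3. The pointwise conditions.} Divide \eqref{growth} by $r$ and use \eqref{cost}. In the limit we get $\int g_t(\nu(\gamma_t))\,dt\le0$. The correction does not change $\nu$, so we may use a slow circle, with either orientation, on any short interval, and constant cycles elsewhere. This proves (G).

Now \eqref{nf2} applies. Dividing by $r^2$ we obtain, for every programme with zero defect,
\begin{equation}\label{prog}
\mathcal I\ \ge\ c\eps\Bigl(|x_0|^2+|x_T|^2+\int_0^T\av|\gamma_t|^2\,dt\Bigr).
\end{equation}
Let $\gamma$ be a cycle in $V_t$, slightly slowed down. Use it on an interval of length $\tau$ containing $t$, and set all other data to zero. Then $z$ and the correction are $O(\tau)$, so $\mathcal I=\tau e_t(\gamma)+o(\tau)$. Divide \eqref{prog} by $\tau$, let $\tau\to0$ and then remove the slowing down. This gives $e_t(\gamma)\ge c\eps\av|\gamma|^2$.

\emph{Step 4. The second variation.} Assume (L) and let $\delta$ be admissible. The epigraph of $\Phi_t^*$ is the closed convex hull of the points $(w(\gamma),\nu(\gamma),s)$ with $s\ge e_t(\gamma)$. So, given $t$ and a value $(w,\nu)$, there are finitely many slowed down cycles and convex weights with the following property. Up to an arbitrarily small error, the weighted mean of $(w(\gamma),\nu(\gamma))$ is $(w,\nu)$ and that of $e_t(\gamma)$ is at most $\Phi^*_t(w,\nu)$. By continuity the same cycles serve at all nearby times.

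Approximate the controls of $\delta$ in $L^2$ by step functions, and cover $[0,T]$ by finitely many intervals on which one set of cycles serves. Subdivide finely, and share each small interval among the cycles according to the weights. We obtain programmes whose controls converge weakly in $L^2$ to those of $\delta$, with
\[
\limsup\int_0^Te_t(\gamma_t)\,dt\le\int_0^T\Phi_t^*(w,\nu)\,dt .
\]
Their states converge uniformly, so their defects tend to zero. By (L) the integrals of $\av|\gamma_t|^2$ are bounded, so the corrections change $\mathcal I$ by $o(1)$. We conclude by \eqref{prog} and the weak lower semicontinuity of the norm.
\end{proof}

\subsection{Construction of the super-Hamiltonian}

We look for a calibration of the form $S^0+\sigma(t,z)+\varphi(t,y,z)$, with $\sigma$ and $\varphi$ homogeneous of degrees two and three. The function $\sigma$ takes the place of the solution of the Riccati equation.

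\begin{lemma}\label{sigma}
Let $\Phi_t$ be any family with the properties listed in Lemma \ref{propPhi}, and let the corresponding functional \eqref{J2} be positive. After penalising, $J''[\delta]\ge c\|\delta\|^2$ for all variations. Moreover there are $\eps>0$ and a function $\sigma(t,z)$, homogeneous of degree two in $z$ and smooth for $z\ne0$, such that for all $t$ and $x=(y,z)$
\begin{gather}
\partial_t\sigma+h_t(z,\nabla\sigma)\le-\eps|z|^2,\label{HJ}\\
q_0(x)-\sigma(0,z)\ge\eps|x|^2,\qquad q_f(x)+\sigma(T,z)\ge\eps|x|^2.\label{ends}
\end{gather}
If every $\Phi_t$ is a quadratic form, $\sigma$ can be chosen quadratic in $z$.
\end{lemma}

\begin{proof}
If the first claim fails, there are unit variations $\delta_K$ on which the functional with penalty $K$ is at most $1/K$. Their defects tend to zero. As $J''$ is weakly lower semicontinuous, a weak limit of the $\delta_K$ is admissible and has $J''\le0$, so it is zero. Then the end values and the states tend to zero, the controls have norm tending to $1$, and $J''[\delta_K]\ge c-o(1)$. This is a contradiction.

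Choose $\eps>0$ so small that $J''-\eps(|x_0|^2+|x_T|^2+\int|z|^2)$ is still coercive. Let $l_t(z,w,\nu)$ be the integrand of \eqref{J2}, and define
\[
\sigma(t,\bar z)=\inf\Bigl\{q_0(x_0)-\eps|x_0|^2+\int_0^t(l_s-\eps|z|^2)\,ds:\ z(t)=\bar z\Bigr\}.
\]
This function is homogeneous of degree two and satisfies \eqref{ends}. Extend a competitor to $[0,T]$ by zero controls, with $y_T=0$. Coercivity shows that its value is at least $c\|\delta\|^2-C|\bar z|^2$, while zero controls and $y_0=0$ give a value at most $C|\bar z|^2$. So $\sigma$ is finite, and the infimum can be restricted to $\|\delta\|\le C|\bar z|$.

Moving $\bar z$ while keeping $y_0$ and the controls shows that $\sigma$ is locally Lipschitz in $\bar z$, uniformly in $t$. Extending competitors by zero controls, and truncating them with the help of $l_t\ge-C|z|^2$, gives $|\sigma(t,z)-\sigma(t',z)|\le C|t-t'|^{1/2}|z|^2$. Extending competitors by a constant control gives, in the sense of distributions,
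\[
\partial_t\sigma\le l_t(z,w,\nu)-\nabla\sigma\cdot(A_tz+B_tw+E_t\nu)-\eps|z|^2 .
\]
The infimum over a countable dense set of controls yields \eqref{HJ} in the same sense.

Mollify $\sigma$ in $(t,z)$ at scale $\tau$, and reparametrise $[\tau,T-\tau]$ affinely onto $[0,T]$. The function $h$ is continuous and convex in $p$, and $\nabla\sigma$ is locally bounded. By Jensen's inequality, \eqref{HJ} holds for the new function with an error that tends to zero locally uniformly as $\tau\to0$. Now apply the operator $\sharp$ with $d=2$. By Lemma \ref{sharp}, the homogeneity of $h$ and Jensen's inequality again, \eqref{HJ} and \eqref{ends} hold with $\eps/2$ when $\tau$ is small.

If $\Phi_t$ is quadratic, the infimum is a quadratic form in $\bar z$, and it is enough to mollify in $t$.
\end{proof}

The next lemma turns an inequality that holds on average along cycles into a pointwise one.

\begin{lemma}\label{corrector}
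Let $V\subset\R^m$ be compact and convex with $0$ in its interior. Let $k(x,v)$ be affine in $v$, and locally Lipschitz and homogeneous of degree two in $x=(y,z)$. Suppose that, for some $\eps>0$,
\[
\av k(\gamma,z,\dot\gamma)\le-2\eps\,(\av|\gamma|^2+|z|^2)
\]
for all $z$ and all cycles $\gamma$ in $V$. Then there is a function $\varphi(x)$, homogeneous of degree three and smooth for $x\ne0$, such that
\[
k(x,v)+\partial_y\varphi(x)\cdot v<0\qquad\text{for all } x\ne0,\ v\in V .
\]
\end{lemma}

\begin{proof}
Let $\varphi(y,z)$ be the supremum of
\[
\int_0^\tau\bigl(k(\gamma,z,\dot\gamma)+\eps|(\gamma,z)|^2\bigr)\,ds
\]
over all $\tau\ge0$ and all paths $\gamma$ from $y$ to $0$ with velocity in $V$. The segment from $y$ to $y'$ can be run in a time at most $C|y-y'|$. Closing a path by a segment and using the hypothesis, we see that its value is at most $C|x|^3-\eps\int|(\gamma,z)|^2$. Hence $|\varphi|\le C|x|^3$, and the supremum can be restricted to paths with $\int|(\gamma,z)|^2\le C|x|^3$. Rescaling paths shows that $\varphi$ is homogeneous of degree three. Adding initial segments shows that it is locally Lipschitz in $y$, locally uniformly in $z$, and that
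\begin{equation}\label{cell}
k(x,v)+\partial_y\varphi\cdot v\le-\eps|x|^2\qquad\text{a.e., for every }v\in V .
\end{equation}

We check continuity in $z$. Let $x$ lie in a bounded set and let $|z-z'|\le r\le1$. Stop a path at the first time when $|(\gamma,z)|\le r$, if there is one, and finish it by a segment. This lowers its value by at most $Cr^3$. Before that time we have $\int|(\gamma,z)|\le C/r$. Using the same path for $z'$ gives
\[
\varphi(y,z')\ge\varphi(y,z)-C|z-z'|/r-Cr^3 .
\]
So $\varphi$ is continuous.

Mollification preserves \eqref{cell} up to a small error on bounded sets. By Lemma \ref{sharp} with $d=3$, the operator $\sharp$ then preserves it up to a small error on the unit sphere. The claim follows by homogeneity.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Under Assumption \ref{sing}, consider the statements:
\begin{enumerate}[(i)]
\item (G) and (L) hold and the strong second variation is positive;
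\item there is a strict calibration;
\item $\wh\xi$ is a strong local minimiser with quadratic growth.
\end{enumerate}
Then (i) and (ii) are equivalent and imply (iii). When they hold, the calibration can be chosen to come from a super-Hamiltonian of class $C^{1,1}$ in $\ell$. If the problem is controllable, all three statements are equivalent.

If the problem is controllable and $\wh\xi$ is only a strong local minimiser, then (G) holds and $e_t\ge0$ on all cycles in $V_t$. If in addition (L) holds, then $J''\ge0$ on admissible variations.
\end{theorem}

\begin{proof}
Lemma \ref{dict} shows that (ii) implies (iii). Lemma \ref{nec} gives the last assertions, and it shows that (iii) implies (i) for a controllable problem.

Assume (ii). The function $\alpha-S_0$ is $C^{1,1}$, is critical at $\wh x_0$ and grows quadratically on $N_0$. After penalising, it grows quadratically on a full neighbourhood of $\wh x_0$. The same is true of $\beta+S_T$. So $\wh\xi$ has quadratic growth for the problem with free end points and costs $\alpha,\beta$. That problem is controllable, and its strong second variation agrees with ours on admissible variations. Lemma \ref{nec} gives (i).

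Assume (i), and take $\sigma$ from Lemma \ref{sigma}. Put
\[
a=L_tz+B_t^\top\nabla\sigma,\qquad \Theta=W_tz+E_t^\top\nabla\sigma,
\]
\begin{equation}\label{k}
k_t(x,v)=\partial_t\sigma+\nabla\sigma\cdot A_tz+\tfrac12G_t[z]^2+a\cdot y+\tfrac12\Theta(y,v)+\omega_t(y)v-\tfrac12R_t[y]^2 .
\end{equation}
Let $\gamma$ be a cycle in $V_t$. By \eqref{Phi} and \eqref{HJ}, the mean of $k_t(\gamma,z,\dot\gamma)$ is at most $-\eps|z|^2$. By (L), it is also at most $C|z|^2-c\av|\gamma|^2$. A suitable convex combination of these two bounds is the hypothesis of Lemma \ref{corrector}.

That lemma gives a corrector for each $t$. By continuity and the compactness of the unit sphere, it also works at nearby times. A partition of unity in $t$ gives a function $\varphi(t,x)$, homogeneous of degree three in $x$ and smooth for $x\neq0$, with
\begin{equation}\label{kphi}
k_t(x,v)+\partial_y\varphi\cdot v\le-c|x|^2,\qquad v\in V_t .
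\end{equation}
Let $S=S^0+\sigma+\varphi$. By \eqref{nf1} and \eqref{nf2},
\[
\partial_tS+F(dS_t,\wh\upsilon(t)+v)=k_t(x,v)+\partial_y\varphi\cdot v+O(|x|^3).
\]
So Definition \ref{cal}(b) holds with a positive constant. Condition (c) follows from \eqref{ends}, and (a) is inherited from $S^0$. By homogeneity, $\sigma$, $\varphi$ and their time derivatives have Lipschitz gradients. Hence $S$ is a strict calibration, and Lemma \ref{dict}(iii) applies to it.
\end{proof}

\begin{remark}
Suppose that $\Omega_t=0$, that $R_t=I$ and that $V_t$ is the ball of radius $\rho$. Then (L) holds and
\begin{equation}\label{ball}
\Phi_t(a,\Theta)=\tfrac12|a|^2+\tfrac18\rho^2\|\Theta\|^2 ,
\end{equation}
where $\|\Theta\|$ is the operator norm. Indeed, write $\gamma=w+\gamma'$ with $\av\gamma'=0$. The expression in \eqref{Phi} is at most
\[
a\cdot w-\tfrac12|w|^2+\tfrac12\av\bigl(\rho\|\Theta\||\gamma'|-|\gamma'|^2\bigr),
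\]
which is at most the right side of \eqref{ball}. Equality holds for a circle of centre $a$ and radius $\rho\|\Theta\|/2$, run at speed $\rho$ in a plane where $\Theta$ attains its norm. For $m\ge4$ the function \eqref{ball} is not quadratic.
\end{remark}

\begin{example}\label{heis}
On $\R^2\times\R$ minimise $|y(T)|^2+\frac12\int_0^T(|y|^2-z^2)\,dt$ subject to
\[
\dot y=u,\qquad \dot z=\tfrac12(y_1u_2-y_2u_1),\qquad |u|\le\rho,\qquad y(0)=0,\quad z(0)=0 .
\]
Take the zero trajectory as reference. The classical second variation is $|y_T|^2+\frac12\int|w|^2$, which is coercive for every $T$. By \eqref{ball},
\[
J''=|y_T|^2+\int_0^T\Bigl(\tfrac12|w|^2+\frac{2}{\rho^2}\dot z^2-\tfrac12z^2\Bigr)dt,\qquad z(0)=0 .
\]
So the trajectory has quadratic growth exactly when $\rho T<\pi$. It is not a strong local minimiser when $\rho T>\pi$.
\end{example}

\section{The cost of smoothness}

We now take $\wh\upsilon=0$, keep the vector fields and the costs fixed, and vary the control set.

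\subsection{Smooth flows on a smaller control set}

\begin{theorem}\label{upper}
Let Assumption \ref{sing} hold with $\wh\upsilon=0$, and suppose that there is a strict calibration for the control set $U$. If $U$ is an ellipsoid centred at the origin, there is a smooth strict calibration for $U/(8\sqrt m)$. If $U$ is only symmetric about the origin, there is one for $U/(8m)$.
\end{theorem}

\begin{proof}
By John's theorem \cite{Jo}, a symmetric $U$ satisfies $\mathcal E\subset U\subset\sqrt m\,\mathcal E$ for some centred ellipsoid $\mathcal E$. So it is enough to treat an ellipsoid. Statement (i) of Theorem \ref{main} holds for $U$. Put $\theta=1/(8\sqrt m)$.

\emph{Step 1. A quadratic minorant of $\Phi$.} Fix $t$ and omit it. Choose linear coordinates in $\R^m$ such that $R=I$ and $U=\{|Dv|\le1\}$, where $D$ is diagonal with entries $d_1\le\dots\le d_m$. Let $\mathbf e_j$ be the basis vectors, and let $v_{>j}$ be the projection of $v$ on the span of $\mathbf e_{j+1},\dots,\mathbf e_m$. For a skew form $\Theta$ put
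\[
n_j(\Theta)^2=\sum_{i>j}\frac{\Theta(\mathbf e_j,\mathbf e_i)^2}{d_i^2},\qquad \mathcal Q(\Theta)=\sum_jn_j(\Theta)^2 .
\]
Thus $n_j(\Theta)$ is the maximum of $\Theta(\mathbf e_j,v_{>j})$ over $v\in U$. Write $\Omega_w=\Omega(w,\cdot,\cdot)$.

Let $v=v_{>j}$ satisfy $|Dv|=1$, so that $|v|\le1/d_j$. Consider the circle of centre $w$ and radius $r$, parallel to $\mathbf e_j$ and $v$, and run at Euclidean speed $|v|$. It is a cycle in $U$. By Stokes' theorem the expression in \eqref{Phi} equals
\[
a\cdot w-\tfrac12|w|^2+\tfrac r2\,(\Theta+\Omega_w)(\mathbf e_j,v)-\tfrac12r^2 .
\]
Maximising over $r$ and $v$ gives
\[
\Phi(a,\Theta)\ge a\cdot w-\tfrac12|w|^2+\tfrac18\,n_j(\Theta+\Omega_w)^2\qquad\text{for all }w,j.
\]
We use this first with $(a,\Theta)=0$. Then we take $w=a$ and average over $j$. The results are
\begin{equation}\label{minor}
n_j(\Omega_w)\le2|w|,\qquad
\Phi(a,\Theta)\ge\Psi(a,\Theta):=\tfrac12|a|^2+\frac{\mathcal Q(\Theta+\Omega_a)}{8m}.
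\end{equation}
The function $\Psi$ is a positive definite quadratic form.

\emph{Step 2. A polynomial corrector.} Put $\bar y=y-a$ and $\bar\Theta=\Theta+\Omega_a$. The $1$-form $\vartheta(y)v=\frac12\Theta(y,v)+\omega(y)v$ has differential $\bar\Theta+\Omega_{\bar y}$. We apply the homotopy formula, contracting the coordinates $\bar y_1,\bar y_2,\dots$ one after another. This gives a second primitive of the same $2$-form,
\[
\vartheta'(y)v=\sum_j\bar y_j\,\bigl(\bar\Theta+\Omega_{\bar y^{(j)}}\bigr)(\mathbf e_j,v_{>j}),\qquad
\bar y^{(j)}=\tfrac12\bar y_j\mathbf e_j+\bar y_{>j}.
\]
Hence $\vartheta'=\vartheta+d_y\varphi$, where $\varphi$ is a homogeneous cubic polynomial in $(y,a,\Theta)$. For $v\in\theta U$, the Cauchy--Schwarz inequality and \eqref{minor} give
\[
|\vartheta'(y)v|\le\theta|\bar y|\,\mathcal Q(\bar\Theta)^{1/2}+2\theta\sqrt m\,|\bar y|^2\le\frac{\mathcal Q(\bar\Theta)}{32m}+\tfrac38|\bar y|^2 .
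\]
Therefore
\begin{equation}\label{poly}
a\cdot y-\tfrac12R[y]^2+\vartheta(y)v+\partial_y\varphi\cdot v\le\Psi(a,\Theta)-\tfrac18|y-a|^2 .
\end{equation}

\emph{Step 3. Conclusion.} Fix a small $\eta>0$ and multiply $\Psi$ by $1+\eta/2$. Then $\Psi<(1+\eta)\Phi$ away from the origin, and the left side of \eqref{poly} is less than $\Psi$ whenever $(y,a,\Theta)\ne0$. These two strict inequalities do not refer to the special coordinates. They persist at nearby times and under convex combinations of the pairs $(\Psi,\varphi)$. A partition of unity gives $\Psi_t$ and $\varphi_t$, smooth in $t$, that satisfy them on $[0,T]$.

We have $\Psi_t^*\ge\Phi_t^*/(1+\eta)$, and the penalised $J''$ is coercive. So for small $\eta$ the functional \eqref{J2} stays positive when $\Phi$ is replaced by $\Psi$. Lemma \ref{sigma}, applied to $\Psi$, gives a quadratic $\sigma$. The corresponding $a$ and $\Theta$ in \eqref{k} are linear in $z$. Thus $\varphi_t(y,a,\Theta)$ is a cubic polynomial in $x$, and it satisfies \eqref{kphi} for $v\in\theta U$. We approximate its coefficients uniformly by smooth functions of $t$. As in Theorem \ref{main}, $S^0+\sigma+\varphi$ is a strict calibration, and now it is smooth.
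\end{proof}

\subsection{Minimisers with no linearisable flow}

The order $\sqrt m$ cannot be improved, even if we ask for much less than smoothness.

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ with the following property. For every $m\ge4$ there are a number $\rho_m\ge\max\{1.1,\,c\sqrt m\}$ and a controllable problem satisfying Assumption \ref{sing}, with $\wh\upsilon=0$ and $U=\{|u|\le\rho\}$, such that:
\begin{enumerate}[(i)]
\item $\wh\xi$ has quadratic growth, and a strict calibration exists, if and only if $\rho<\rho_m$;
\item for $\rho>1$ there is no linearisable calibration, strict or not.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Theta_t$ be a smooth family of linear maps from $\R^N$ to skew forms on $\R^m$. Suppose that for each $t$ there is an orthonormal basis of $\R^N$ whose elements satisfy $\|\Theta_tz\|=1$. We minimise
\[
|y(0)|^2+|y(1)|^2+\tfrac18|z(0)|^2+\tfrac12\int_0^1\bigl(|y|^2-(\Theta_tz)(y,u)\bigr)dt,
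\qquad \dot y=u,\quad\dot z=0,
\]
with free end points and the zero trajectory as reference. The problem is made autonomous by a clock variable starting from $0$, which we suppress from the notation.

The given coordinates are those of Lemma \ref{normal}, with $S^0=0$, $R=I$, $W_t=\Theta_t$ and all the other coefficients zero. By \eqref{ball}, the minimum of $J''$ over the controls is
\[
|y_0|^2+|y_T|^2+\tfrac18\Bigl(|z|^2-\rho^2\int_0^1\|\Theta_tz\|^2dt\Bigr).
\]
So Theorem \ref{main} gives (i), with
\[
\rho_m^{-2}=\max_{|z|=1}\int_0^1\|\Theta_tz\|^2\,dt .
\]

Let $S$ be a linearisable calibration, normalised to vanish along $\wh\xi$. Since $\wh\lambda=0$, for almost every $t$ we have $S(t,0,z)=P_t[z]^2+o(|z|^2)$ with $P_t$ symmetric. By \eqref{along} with $u=0$, the function $S(t,0,z)$ does not increase in $t$. With Definition \ref{cal}(c) this gives $0\le P_t\le I/8$.

Take two such times $t<t'$, and an element $z$ of the basis at time $t$. Start at time $t$ from $(0,rz)$. Follow the circle that attains \eqref{ball} for $(a,\Theta)=(0,r\Theta_tz)$, and return to $y=0$ at time $t'$. The two connections take a time $O(r)$. Integrating \eqref{along}, dividing by $r^2$ and letting $r\to0$, we get
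\[
P_{t'}[z]^2-P_t[z]^2\le-\tfrac18\rho^2(t'-t)+C(t'-t)^2 .
\]
Summing over the basis gives
\[
\tr P_t-\tr P_{t'}\ge\tfrac18N\rho^2(t'-t)-C(t'-t)^2 .
\]
We sum over fine partitions and use $0\le\tr P_t\le N/8$. This yields $\rho\le1$, which proves (ii).

It remains to choose $\Theta_t$. First take $N=2$ and
\[
\Theta_tz=(z_1\cos\pi t+z_2\sin\pi t)\,dy_1\wedge dy_2+(z_2\cos\pi t-z_1\sin\pi t)\,dy_3\wedge dy_4 .
\]
Then $\rho_m^{-2}$ is the mean of $\max\{\cos^2,\sin^2\}$, which is $\frac12+\frac1\pi$. Hence $\rho_m>1.1$.

Next take $N=m(m-1)/2$, and identify skew forms with $\R^N$ through the basis $dy_i\wedge dy_j$, $i<j$. Any smooth path $\Theta_t$ in $SO(N)$ has the required property, with the basis $\Theta_t^{-1}(dy_i\wedge dy_j)$.

A skew matrix with independent standard Gaussian entries above the diagonal has mean square operator norm at most $Cm$, see \cite[Section 4.4]{V}. So the mean of $\|\Theta\|^2$ over the unit sphere of $\R^N$ is at most $Cm/N$. Since $SO(N)$ is connected, its Haar measure is a weak limit of images of Lebesgue measure under smooth paths: let the path rest at finitely many points and move quickly between them. The functions $O\mapsto\|Oz\|^2$ with $|z|=1$ form a compact family, so their integrals converge uniformly in $z$. Hence some path gives $\rho_m^{-2}\le C/m$.

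For each $m$ we keep the better of the two examples.
\end{proof}

\section{Final Comments}

By Lemma \ref{dict} and Theorem \ref{lower}, a sufficiency test that produces a super-Hamiltonian with a linearised flow $\hc_{t*}$ must miss some singular minimisers with quadratic growth. By Theorem \ref{main}, Lipschitz flows miss none under Assumption \ref{sing} and controllability. We end with some special cases and with what remains open.

\begin{itemize}
\item \textbf{Cases in which the second variation is LQ.}\\
Assume (G), (L) and $\Omega_t=0$. Translating cycles shows that
\[
\Phi_t(a,\Theta)=\tfrac12R_t^{-1}[a]^2+\Phi_t(0,\Theta).
\]
If the $F_v$ commute, then $E$ and $W$ vanish, and we recover the classical test. If $m=2$, the substitution $\gamma(s)\mapsto-\gamma(-s)$ shows that $\Phi_t(0,\cdot)$ is even, hence quadratic, whatever $U$ is. The strong second variation is then an LQ problem with one more control, directed along $[f_1,f_2]$. Its weight is an isoperimetric constant of the pair $(V_t,R_t)$.

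\item \textbf{Partially singular controls.}\\
Let $U$ be a polytope and let $\wh\upsilon$ stay in the relative interior of a fixed face. Suppose that no vertex outside this face ever attains the maximum along $\wh\lambda$. Then $U$ and the face have the same maximised Hamiltonian near $\wh\lambda$, and so the same calibrations. Theorem \ref{main} applies, with its hypotheses read on the face.

\item \textbf{Variable final time and abnormal extremals.}\\
Rescaling time turns $T$ into a constant state and preserves Assumption \ref{sing}. An abnormal extremal is a normal extremal of the problem with zero costs. For that problem, quadratic growth means that $\wh\xi$ is isolated among the admissible trajectories.

\item \textbf{Open cases.}\\
Theorem \ref{main} does not cover junctions with bang arcs, discontinuous singular controls, or controlled fields that become dependent. In these cases we only have the test of Theorem \ref{riccati}, which is sufficient for quadratic growth. For general symmetric control sets, the order of the best factor in Theorem \ref{upper} lies between $\sqrt m$ and $m$, and we have not determined it.
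\end{itemize}

\begin{thebibliography}{99}

\bibitem{AB} A. Agrachev and I. Beschastnyi, \emph{Jacobi fields in optimal control I: Morse and Maslov indices}, arXiv:1810.02960.

\bibitem{AM} A. Agrachev and M. Motta, \emph{Second order optimality conditions for piecewise regular extremals in optimal control}, arXiv:2607.10434.

\bibitem{AS} T. Ando and M.-H. Shih, \emph{Simultaneous contractibility}, SIAM J. Matrix Anal. Appl. 19 (1998).

\bibitem{AG} Z. Artstein and V. Gaitsgory, \emph{The value function of singularly perturbed control systems}, Appl. Math. Optim. 41 (2000).

\bibitem{CS1} F. C. Chittaro and G. Stefani, \emph{Singular extremals in multi-input time-optimal problems: a sufficient condition}, Control Cybernet. 39 (2010).

\bibitem{CS2} F. C. Chittaro and G. Stefani, \emph{Minimum-time strong optimality of a singular arc: the multi-input non involutive case}, ESAIM Control Optim. Calc. Var. 22 (2016).

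\bibitem{D1} A. V. Dmitruk, \emph{Quadratic conditions for a Pontryagin minimum in an optimal control problem linear in the control, I, II}, Math. USSR-Izv. 28 (1987) and 31 (1988).

\bibitem{D2} A. V. Dmitruk, \emph{Quadratic order conditions of a local minimum for singular extremals in a general optimal control problem}, in Differential Geometry and Control, Proc. Sympos. Pure Math. 64, Amer. Math. Soc., 1999.

\bibitem{E} L. C. Evans, \emph{The perturbed test function method for viscosity solutions of nonlinear PDE}, Proc. Roy. Soc. Edinburgh Sect. A 111 (1989).

\bibitem{G} B. S. Goh, \emph{The second variation for the singular Bolza problem}, SIAM J. Control 4 (1966).

\bibitem{H} M. R. Hestenes, \emph{Applications of the theory of quadratic forms in Hilbert space to the calculus of variations}, Pacific J. Math. 1 (1951).

\bibitem{Ja} D. H. Jacobson, \emph{Sufficient conditions for nonnegativity of the second variation in singular and nonsingular control problems}, SIAM J. Control 8 (1970).

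\bibitem{Jo} F. John, \emph{Extremum problems with inequalities as subsidiary conditions}, in Studies and Essays Presented to R. Courant, Interscience, 1948.

\bibitem{K} V. F. Krotov, \emph{Global Methods in Optimal Control Theory}, Marcel Dekker, 1996.

\bibitem{KJ} J. Kurzweil and J. Jarn\'{\i}k, \emph{Limit processes in ordinary differential equations}, Z. Angew. Math. Phys. 38 (1987).

\bibitem{L} W. Liu, \emph{Averaging theorems for highly oscillatory differential equations and iterated Lie brackets}, SIAM J. Control Optim. 35 (1997).

\bibitem{S} G. Stefani, \emph{Strong optimality of singular trajectories}, in Geometric Control and Nonsmooth Analysis, World Scientific, 2008.

\bibitem{SZ} G. Stefani and P. Zezza, \emph{A Hamiltonian approach to sufficiency in optimal control with minimal regularity conditions: Part I}, arXiv preprint, July 2015.

\bibitem{V} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

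\bibitem{Z} V. Zeidan, \emph{First and second order sufficient conditions for optimal control and the calculus of variations}, Appl. Math. Optim. 11 (1984).

\end{thebibliography}

\end{document}
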